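# The Price of Load-Independent Clustering in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage stability of a DC microgrid with non-monotone loads can be certified by dividing the network into passive clusters with one source each. We ask how much load margin is lost when this division must be fixed before the locations of the loads are known. With only two sources and $F$ unpowered buses, every fixed clustering can be forced to lose a factor $\Omega(\ln F/\ln\ln F)$. This holds for all controllers that regulate the source voltages and inject no steady-state current elsewhere. When the unpowered buses induce a forest, we compute an optimal clustering by dynamic programming and bisection. For these networks, with $S\ge2$ sources, the worst-case loss is $\Theta\big(S+\ln F/\ln(2+S^{-1}\ln F)\big)$. For general two-source networks, it is NP-hard to distinguish a loss of at most $7$ from a loss of order $\ln F/\ln\ln F$.

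## I. Introduction

Loads with a negative incremental conductance threaten voltage stability, particularly at buses that have no power supply of their own. Malan et al. [1] showed that such a bus cannot be passivated alone, but that a cluster containing a powered bus can be. Their certificate is computed offline and is intended for uncertain loads at arbitrary locations. To keep it small, they recommend one source per cluster, with each remaining bus assigned to its electrically closest source [1, Remark 10].

Lines between clusters give no support in this certificate. Which lines can be spared depends on where the loads are. We determine how well a single clustering can serve all load locations at once.

*Literature Review:* The cluster test in [1] is a linear matrix inequality, and the effect of the choice of clusters is not quantified there. For resistive networks, Sun et al. [2] use a static condition involving the grounded Laplacian, whose smallest eigenvalue is studied in [3]. Power networks have been clustered to contain disturbances or limit power exchange [4]–[6]. Spectral minimal partitions [7], [8] optimise the eigenvalues of the parts, and confluent flows [9] send each vertex's demand to a single sink. These last two problems assume given vertex weights or demands.

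Requiring one solution for all demands is the idea behind universal approximation in network design [10]. We know of no earlier bounds of this kind for cluster passivity or grounded Laplacian eigenvalues. Our proofs use three standard tools: spherically symmetric resistor trees [11], Kron reduction [12], and leaf-to-root elimination on trees [13].

*Main Contributions:* The *price* of a clustering is the largest factor, over all load profiles, by which it reduces the certifiable load. We call a network *radial* if its unpowered buses induce a forest, so loops through the sources are allowed. We prove the following.

1. There are radial networks with two sources on which every clustering has price $\Omega(\ln F/\ln\ln F)$. The same order occurs on planar networks with identical lines and maximum degree three.
2. On radial networks, every clustering has an explicit worst load profile. Whether some clustering has a price below a given value can be decided in $O(SF)$ arithmetic operations.
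3. On radial networks, the worst-case optimal price is determined up to absolute constants, jointly in $S$ and $F$.
4. On general networks with two sources, approximating the optimal price within a small constant times $\ln F/\ln\ln F$ is NP-hard.

We do not prove a matching upper bound for general meshed networks.

*Paper Organisation:* Section II relates passivity to a static margin. Section III gives the lower bound, Section IV treats radial networks, and Section V proves the hardness result. Section VI examines the closest-source rule, and Section VII concludes.

*Notation and Preliminaries:* We write $A\succ0$ ($A\succeq0$) for a positive (semi-)definite matrix. For $A\succeq0$ and a nonzero diagonal $Y\succeq0$, the *margin* is
$$\mu(A,Y)=\max\{t: A\succeq tY\}=\min_{x^TYx>0}\frac{x^TAx}{x^TYx}.$$
A system is *output strictly equilibrium-independent passive* (OS-EIP) if there is a $\nu>0$ with the following property. About every equilibrium, some storage function $H\ge0$ that vanishes there satisfies $\dot H\le\tilde u^T\tilde y-\nu|\tilde y|^2$. Tildes denote deviations from the equilibrium.

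## II. Modelling and Problem Description

### A. Cluster Model

We use the model of [1]. A connected network has $S\ge2$ voltage setting buses, or *sources*, and $F\ge1$ voltage following buses, or *followers*. Line $l$ has conductance $g_l>0$ and inductance $L_l>0$. The load at follower $k$ is a monotone function minus $Y_kv_k$, where $Y_k\ge0$. We call $Y=\operatorname{diag}(Y_k)\neq0$ the *load profile*. The load bounds at the sources are fixed.

The voltage of follower $k$ obeys
$$C_k\dot v_k=i_k+Y_kv_k+i_{\mathrm{int},k}+i_{\mathrm{ex},k}. \tag{1}$$
Here $i_k$ is the converter current and $i_{\mathrm{int},k}$ comes from lines inside the cluster. The port current $i_{\mathrm{ex},k}$ collects the other lines and the monotone part of the load. Passivity of a cluster refers to the port $(i_{\mathrm{ex}},v)$ at all of its buses.

A *clustering* $c$ assigns every bus to a source and every source to itself. A line is *kept* if its ends are assigned to the same source, and is *cut* otherwise. For $x\in\mathbb R^F$, extended by zero on the sources, let $\Delta_lx$ be the difference of $x$ across line $l$. Define the grounded Laplacians by
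$$x^T\mathcal Lx=\sum_l g_l(\Delta_lx)^2,\qquad x^T\mathcal L_cx=\sum_{l\text{ kept}}g_l(\Delta_lx)^2 .$$
Then $\mathcal L\succ0$, and $\mathcal L_c\succ0$ exactly when all clusters are connected.

The next proposition serves only to translate our results into statements about passivity. Its first part is the argument of [1, Proposition 7] applied to a cluster; see also [2].

**Proposition 1.** *Fix a clustering $c$.*

1. *Consider any controllers that, in equilibrium, hold the sources at their setpoints and give $i_k=0$ at the followers. Suppose that equilibria exist for an open set of constant port currents. If all clusters are OS-EIP, then $\mu(\mathcal L_c,Y)>1$.*
2. *If $\mathcal L_c\succ0$ and $\varepsilon>0$, then one choice of gains for the controllers of [1] makes all clusters OS-EIP for every $Y$ with $\mu(\mathcal L_c,Y)\ge1+\varepsilon$.*

*Both statements hold with $\mathcal L$ in place of $\mathcal L_c$ when the whole network is treated as one cluster.*

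The proof is in the Appendix.

### B. Clustering Problem

By Proposition 1, $\mu(\mathcal L_c,Y)$ is the supremum of the factors by which $Y$ can be scaled while the clusters can still be passivated.

**Definition 2.** The *price* of a clustering and the *optimal price* of a network are
$$\pi(c)=\sup_Y\frac{\mu(\mathcal L,Y)}{\mu(\mathcal L_c,Y)}\in[1,\infty],\qquad \pi^\star=\min_c\pi(c).$$

A clustering of finite price has connected clusters, as required in [1].

**Objective 1.** Determine how large $\pi^\star$ can be in terms of $S$ and $F$.

**Objective 2.** Find a clustering whose price is close to $\pi^\star$.

**Remark 1.** A single follower joined to all sources by equal lines has $\pi^\star=S$. One might expect this to be the worst case, as it is in the analogous problem for flows with line capacities. Indeed, take a clustering that minimises the total cut capacity. Every set of followers inside a cluster keeps at least $1/S$ of its boundary capacity, since otherwise moving it to another cluster would reduce the cut. We show next that the passivity margin behaves differently.

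## III. Unavoidable Loss of Margin

Our construction is a tree in which each bus on its own is best supported through the root, while the leaves together are best supported from the other side.

### A. A Tree That Cannot Be Split

Fix a real $p\ge1$ and an integer $D\ge1$, and put
$$\theta=\frac{2p+2}{2p+1},\qquad \rho_t=\theta^{D-t}\quad(0\le t\le D).$$
Let $\mathcal T(p,D)$ be a complete binary tree of depth $D$. Its root is a source and all its other buses are followers. Each bus on level $t$ is joined to its parent by a line of resistance
$$2^t(\rho_{t-1}-\rho_t)=\frac{2^t\rho_t}{2p+1}.$$
The only other lines at its followers are *outlets*, which join leaves to buses outside the tree. For a follower $k$ on level $t$, let $Y^k$ be the profile whose only nonzero entry is $p/(2^t\rho_t)$, at bus $k$.

**Proposition 3.** *Let a network contain $\mathcal T(p,D)$.*

1. *For each follower $k$ of the tree, $\mu(\mathcal L,Y^k)\ge1$. The tree lines alone suffice for this bound.*
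2. *Suppose that $c$ cuts a tree line, and that at each leaf the kept outlets have total conductance at most $2^{-D}$. Then $\mu(\mathcal L_c,Y^k)\le1/p$ for some $k$.*
3. *There is a vector $x$, equal to $0$ at the root and $1$ at the leaves, for which the sum of $g_l(\Delta_lx)^2$ over the tree lines is $1/(\rho_0-1)$.*

*Proof.* 1) Along the path from $k$ to the root, successive resistances have ratio $\theta/2$. The path resistance is therefore at most
$$\frac{2^t\rho_t}{2p+1}\cdot\frac1{1-\theta/2}=\frac{2^t\rho_t}{p}.$$
Cauchy–Schwarz along this path gives $x^TY^kx\le x^T\mathcal Lx$.

2) Let $k$, on level $t$, be the lower end of a cut tree line. Set $x=\rho_s/\rho_t$ on the level-$s$ buses of the subtree of $k$, and $x=0$ elsewhere. The line above $k$ does not contribute, so
$$x^T\mathcal L_cx\le\sum_{s=t+1}^D2^{s-t}\,\frac{\rho_{s-1}-\rho_s}{2^s\rho_t^2}+2^{D-t}\,\frac{2^{-D}}{\rho_t^2}=\frac1{2^t\rho_t}=\frac{x^TY^kx}{p}.$$

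3) Take $x=(\rho_0-\rho_t)/(\rho_0-1)$ on level $t$. The lines between levels $t-1$ and $t$ contribute $(\rho_{t-1}-\rho_t)/(\rho_0-1)^2$, and these terms telescope. ∎

### B. The Lower Bound

**Theorem 4.** *For every $S\ge2$ and $p\ge1$ there is a radial network with*
$$F\le4\Big(1+\frac p{S-1}\Big)^{2p+2} \tag{2}$$
*and a list of $F+1$ load profiles such that:*

1. *every listed profile has $\mu(\mathcal L,Y)\ge1$;*
2. *every clustering has $\mu(\mathcal L_c,Y)\le1/p$ for some listed profile;*
3. *if $S=2$, every listed profile has $\mu(\mathcal L_c,Y)\ge1$ for some clustering with connected clusters.*

*In particular, $\pi^\star\ge p$.*

*Proof.* Let $D=\lceil(2p+2)\ln(1+p/(S-1))\rceil$. Since $\ln\theta\ge1/(2p+2)$, we have $\rho_0-1\ge p/(S-1)$.

Root $\mathcal T(p,D)$ at source $1$. Join every leaf to each of the other sources by an outlet of conductance $2^{-D}$. Then $F=2^{D+1}-2$, which satisfies (2).

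The list consists of the profiles $Y^k$ and the profile $Y^0$ with entry $(S-1)2^{-D}$ at every leaf and zero elsewhere. The outlets alone give $\mathcal L\succeq Y^0$. Together with Proposition 3.1, this proves the first claim.

For $S=2$, assigning all followers to source $1$ keeps the tree lines, and assigning them all to source $2$ keeps the outlets. This proves the third claim.

Now take any clustering. It keeps at most one outlet per leaf. If it cuts a tree line, Proposition 3.2 applies. Otherwise all followers belong to source $1$ and all outlets are cut. The vector of Proposition 3.3 then gives
$$\mu(\mathcal L_c,Y^0)\le\frac1{(\rho_0-1)(S-1)}\le\frac1p .\qquad∎$$

By Proposition 1, one set of gains passivates the undivided network for all listed profiles scaled by $1/2$. Yet no clustering can be passivated for all of them scaled by $1/p$, even if its controllers are redesigned for each profile. For two sources, the third claim shows that the loss comes from fixing the clusters in advance.

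The effect does not require unequal lines or buses of high degree.

**Corollary 5.** *There are arbitrarily large planar networks with two sources, identical lines and maximum degree three for which $\pi^\star=\Omega(\ln F/\ln\ln F)$.*

*Proof.* Take $S=2$ and $p\ge2$ in Theorem 4. Let the outlets end instead at the corresponding leaves of a mirror-image binary tree, which has unit resistances and is rooted at source $2$.

Apply Cauchy–Schwarz along the path from each leaf of the first tree to source $2$, with weight $1$ on the outlet and $2^{-t}$ on the level-$t$ mirror line. The weights sum to less than $2$, and each level-$t$ mirror line serves $2^{D-t}$ leaves. Summing over the leaves gives $x^TY^0x\le2x^T\mathcal Lx$.

Proposition 3.2 still applies. If no line of the first tree is cut, extend the vector of Proposition 3.3 to the mirror tree by $1$ on cluster $1$ and $0$ on cluster $2$. This adds nothing to $x^T\mathcal L_cx$. Hence $\pi^\star\ge p/2$.

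Next, multiply all resistances by $2p+1$ and round them up to integers. The scaled resistances are at least $1$, so rounding changes each price by at most a factor $2$. Replace each line by a chain of unit lines.

This last step cannot lower $\pi^\star$. For profiles on the original buses, the network margin is unchanged. A chain conducts within a cluster only if all its lines are kept, in which case its ends share a cluster.

The resulting network has $\pi^\star\ge p/4$ and $F=O(p4^D)=e^{O(p\ln p)}$. ∎

**Remark 2.** The loss also occurs for random loads. Let $n$ be the length of the list in Theorem 4. Take $n^2$ copies of the network that share the sources, and draw a listed profile uniformly and independently in each copy. The network margin is always at least $1$. Every fixed clustering has margin at most $1/p$ with probability at least $1-e^{-n}$.

## IV. Optimal Clustering of Radial Networks

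We now show that Theorem 4 and Remark 1 together are sharp for radial networks. The matrices $\mathcal L$ and $\mathcal L_c$ are block diagonal over the trees of the forest. We therefore consider one tree of followers and root it at an arbitrary follower.

### A. The Worst Load Profile

Let $d_{kj}$ be the conductance of the lines from follower $k$ to source $j$, and put $d_k=\sum_jd_{kj}$. If $w$ is not the root, let $r_w$ be the resistance of the line to its parent, and define
$$\varphi_w(a)=\frac a{1+r_wa}\quad\text{if }1+r_wa>0,\qquad\varphi_w(a)=-\infty\quad\text{otherwise}.$$

With all sources grounded, let $\kappa_k$ be the conductance from $k$ to ground through its subtree. Let $\lambda_k$ be the conductance from $k$ to ground through its parent line, with $\lambda_k=0$ at the root. Writing $w\to k$ when $w$ is a child of $k$, we have
$$\kappa_k=d_k+\sum_{w\to k}\varphi_w(\kappa_w),\qquad \lambda_w=\varphi_w\big(\kappa_k+\lambda_k-\varphi_w(\kappa_w)\big). \tag{3}$$
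In particular, $r_w\lambda_w<1$. By (3), the driving-point resistances $Z_k=1/(\kappa_k+\lambda_k)$ satisfy
$$Z_k=Z_w(1+r_w\kappa_w)(1-r_w\lambda_w),\qquad w\to k. \tag{4}$$

For a clustering $c$, let $W_c$ be the diagonal matrix of *lost conductances*. Its entry at $k$ is the sum of:

- $d_k-d_{k,c(k)}$;
- $\varphi_w(\kappa_w)$ for each child $w$ whose line to $k$ is cut;
- $\lambda_k$, if the line from $k$ to its parent is cut.

**Proposition 6.** *On a radial network, $\pi(c)=1+1/\mu(\mathcal L_c,W_c)$, read as $1$ if $W_c=0$. For $p>0$, we have $\pi(c)<1+p$ if and only if $\mathcal L_c-W_c/p\succ0$.*

*Proof.* Deleting the cut lines divides the tree into pieces, and $\mathcal L_c$ is block diagonal over them. Fix a piece $A$. Each component of the rest of the tree is attached to $A$ by exactly one line, which is cut. The Schur complement of $\mathcal L$ onto $A$ is therefore the $A$-block of $\mathcal L_c+W_c$. In particular, $\mathcal L_c+W_c\succ0$.

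If $\mathcal L\succeq tY$, discard the loads outside $A$ and take the Schur complement. Doing so for every piece gives $\mathcal L_c+W_c\succeq tY$. This settles the case $W_c=0$.

Otherwise put $m=\mu(\mathcal L_c,W_c)$. The preceding inequality gives $\pi(c)\le1+1/m$. For the reverse inequality, let $Y$ be the restriction of $W_c$ to a piece that attains $m$. Then $\mu(\mathcal L_c,Y)=m$ and $\mu(\mathcal L,Y)=m+1$.

Finally, since $\mathcal L_c+W_c\succ0$, the condition $m>1/p$ is equivalent to $\mathcal L_c-W_c/p\succ0$. ∎

### B. An Exact Algorithm

Fix $p>0$. From the leaves to the root, compute for every source $j$
$$a_j(k)=d_{kj}-\frac{d_k-d_{kj}}p+\sum_{w\to k}\hat a_j(w), \tag{5}$$
where
$$\hat a_j(w)=\begin{cases}\max\{\varphi_w(a_j(w)),\,-\varphi_w(\kappa_w)/p\},&\text{if }\max_ia_i(w)>\lambda_w/p,\\ \varphi_w(a_j(w)),&\text{otherwise.}\end{cases} \tag{6}$$
We call $w$ *separable* in the first case.

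**Theorem 7.** *A radial network has $\pi^\star<1+p$ if and only if $\max_ja_j>0$ at the root of every tree. This can be tested, and a clustering with $\pi(c)<1+p$ found when one exists, in $O(SF)$ arithmetic operations.*

*Proof.* The quadratic form of $\mathcal L_c-W_c/p$ is a sum of three kinds of terms:

- $\big(d_{k,c(k)}-(d_k-d_{k,c(k)})/p\big)x_k^2$ for each follower $k$;
- $(x_w-x_k)^2/r_w$ for each kept line $w\to k$;
- $-\big(\lambda_wx_w^2+\varphi_w(\kappa_w)x_k^2\big)/p$ for each cut line $w\to k$.

Let $q_k$ be the sum of the terms for buses and lines inside the subtree of $k$. Call an assignment of this subtree *admissible* if $q_k$ is positive definite on $\{x_k=0\}$. Its *value* is the minimum of $q_k$ subject to $x_k=1$. We claim that $a_j(k)$ is the largest value of an admissible assignment with $c(k)=j$, or $-\infty$ if there is none.

The subtrees of the children can be treated independently, and each must itself be admissible. Suppose that a child $w$ has value $a$.

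- Keeping its line preserves admissibility exactly when $1+r_wa>0$. The contribution is then $\varphi_w(a)$, which increases with $a$.
- Cutting its line preserves admissibility exactly when $a>\lambda_w/p$. The contribution is then $-\varphi_w(\kappa_w)/p$.

Cutting also requires $c(w)\ne j$. This restriction can be omitted in (6), because $a_j(w)>\lambda_w/p$ makes keeping the better option. The claim follows by induction.

The whole form is positive definite exactly when the assignment is admissible and has positive value at the root. Proposition 6 now gives the test. Two sweeps evaluate (3), one more evaluates (5), and backtracking recovers $c$. ∎

Bisection on $p$ gives $\pi^\star$, and a corresponding clustering, to any prescribed accuracy.

### C. The Matching Upper Bound

**Theorem 8.** *Consider a radial network in which each tree has at most $B$ followers adjacent to sources. If*
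$$p\ge32\,S\,B^{4/p}, \tag{7}$$
*then $\pi^\star<1+p$.*

The difficulty is that negative values $a_j$ can grow along lines that are not separable. The proof offsets this growth against a decrease in driving-point resistance. Merging subtrees then costs a total factor of only $B^{4/p}$.

*Proof.* Put $\eta=4/p$ and $h(\sigma)=\exp(-\min\{2\sigma,\eta\})$ for $\sigma\ge0$. Since $p\ge64$, we have $\tfrac12\le h\le1$.

Consider triples $(a,\kappa,n)$ with $a\in\mathbb R^S$, $\kappa\ge0$ and an integer $0\le n\le B$. Call such a triple *balanced at* $Z>0$ if
$$\sum_ja_j\ge\kappa/2 \tag{8}$$
and there is a number $b$ with
$$b\ge\frac\kappa p,\qquad u_j:=a_j+b\ge0\ \text{ for all }j,\qquad n^\eta\sum_ju_jh(Zu_j)\ge\frac{pb}4 . \tag{9}$$

Let $P=\sum_j\max\{a_j,0\}$ and $Q=\sum_j\max\{-a_j,0\}$. Conditions (7) and (9) give $\sum_ju_j\ge8Sb$ and $Q\le Sb$. Hence, even without (8),
$$\max_ja_j\ge7b,\qquad Q\le P/8. \tag{10}$$

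Let $n_k$ count the followers in the subtree of $k$ that are adjacent to sources. We show by induction that $(a(k),\kappa_k,n_k)$ is balanced at $Z_k$. At the root $\kappa>0$, so (8) and Theorem 7 then finish the proof.

By (3) and (5), the triple at $k$ is the sum of a local triple and one triple for each child. We treat these summands and their addition in turn.

*Step 1: the local triple.* If $d_k=0$, the local triple is zero and is balanced with $b=0$. Otherwise it has $a_j=d_{kj}-(d_k-d_{kj})/p$, $\kappa=d_k$ and $n=1$. Then
$$\sum_ja_j=d_k\Big(1-\frac{S-1}p\Big)\ge \frac{d_k}2.$$
The choice $b=d_k/p$ gives $u_j\ge d_{kj}$, so (9) holds.

*Step 2: addition.* Let triples indexed by $i$ be balanced at the same $Z$, and add them together with their numbers $b$. Only the last inequality in (9) needs proof.

Fix $j$, write $u=\sum_iu^{(i)}_j$, and assume $u>0$. Omit the zero summands, and put $\omega_i=u_j^{(i)}/u\in(0,1]$. Since $\min\{2\omega\sigma,\eta\}\ge\omega\min\{2\sigma,\eta\}$ for $0<\omega\le1$,
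$$\frac{h(\omega\sigma)}{h(\sigma)}\le e^{\eta(1-\omega)}\le\omega^{-\eta}.$$
Hölder's inequality now yields
$$\sum_in_i^\eta u_j^{(i)}h(Zu_j^{(i)})\le u\,h(Zu)\sum_in_i^\eta\omega_i^{1-\eta}\le\Big(\sum_in_i\Big)^\eta u\,h(Zu).$$
Summing over $j$ shows that the sum is balanced.

*Step 3: crossing a line preserves (9).* Let $w\to k$, and suppose that the triple $(a,\kappa,n)$ at $w$ is balanced at $Z_w$. Drop the index $w$ from $r$, $\lambda$ and $\varphi$, and put $\hat\kappa=\varphi(\kappa)$. We must show that $(\hat a,\hat\kappa,n)$ is balanced at $Z_k$.

If $\kappa=0$, the subtree has no line to a source and this triple is zero. So assume $\kappa>0$, which implies $n\ge1$ and $b>0$. The function $\varphi$ is increasing, concave and subadditive on $[0,\infty)$. Thus the sum $\hat P$ of the positive entries of $\hat a$ satisfies
$$\hat P\ge\varphi(P)\ge\varphi(\kappa/2)\ge\hat\kappa/2. \tag{11}$$

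If $w$ is separable, take $\hat b=\hat\kappa/p$. Then $\hat u_j=\hat a_j+\hat b\ge0$ by (6), and $\sum_j\hat u_j\ge p\hat b/2$ by (11). Since $h\ge\frac12$, condition (9) follows.

If $w$ is not separable, (10) gives $7b\le\max_ja_j\le\lambda/p$. Hence
$$\kappa\le\lambda/7,\qquad b\le\lambda/56,\qquad u_j\le2\lambda/p .$$
Put $\tau=r\lambda\in(0,1)$. Then $1+ra_j\ge1-rb>0$, so every $\hat a_j=\varphi(a_j)$ is finite. Take $\hat b=b/(1-rb)$, which is at least $\hat\kappa/p$. Direct calculation gives
$$\hat u_j=\frac{u_j}{(1+ra_j)(1-rb)}\ge0,\qquad\frac{\hat u_j}{\hat b}=\frac1{1+ra_j}\cdot\frac{u_j}b. \tag{12}$$

Let $\sigma=Z_wu_j$ and $\hat\sigma=Z_k\hat u_j$. Then $2\sigma\le2u_j/\lambda\le\eta$. By (4),
$$\hat\sigma\le\sigma\,\frac{(1+\tau/7)(1-\tau)}{(1-\tau/56)^2}\le\sigma\Big(1+\frac\tau4\Big)(1-\tau)\le\sigma\Big(1-\frac{3\tau}4\Big).$$
Also $\tau\sigma=ru_j\lambda/(\kappa+\lambda)\ge7ru_j/8$. Therefore
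$$\frac{h(\hat\sigma)}{h(\sigma)}=e^{2(\sigma-\hat\sigma)}\ge e^{ru_j}\ge1+ra_j .$$
With (12), this gives $\hat u_jh(\hat\sigma)/\hat b\ge u_jh(\sigma)/b$ for every $j$, which proves (9).

*Step 4: crossing a line preserves (8).* By Step 3, (10) holds on both sides of the line. For this step, divide $P,Q$ by $\kappa$ and $\hat P,\hat Q$ by $\hat\kappa$, and put $t=r\kappa$. We know that
$$P-Q\ge\tfrac12,\qquad Q\le \frac P8,\qquad \hat Q\le\frac{\hat P}8,\qquad \hat P\ge\frac{P(1+t)}{1+tP}.$$

If $\hat P\ge4/7$, then $\hat P-\hat Q\ge\frac12$, as required.

Otherwise the last inequality forces $\frac12\le P<\frac47$ and $t<\frac13$, and so $Q<\frac1{14}$. Applying $\hat a_j\ge\varphi(a_j)$ to the negative entries gives $\hat Q\le Q(1+t)/(1-tQ)$. Consequently,
$$\hat P-P\ge\frac{tP(1-P)}{1+tP}\ge\frac t5\ge\frac{tQ(1+Q)}{1-tQ}\ge\hat Q-Q .$$
Thus $\hat P-\hat Q\ge\frac12$ again, and the induction is complete. ∎

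Combining the two bounds settles Objective 1 for radial networks.

**Corollary 9.** *Let $\Pi(S,F)$ be the supremum of $\pi^\star$ over radial networks with $S\ge2$ sources and at most $F$ followers. Then*
$$\frac{S+\Lambda}9\le\Pi(S,F)\le47\,(S+\Lambda),\qquad\text{where }\Lambda=\frac{\ln F}{\ln(2+S^{-1}\ln F)}.$$

*Proof.* Put $y=S^{-1}\ln F$. Remark 1 gives $\Pi\ge S$.

If $p=\Lambda/8\ge1$, then $p/(S-1)\le y$ and $\ln F\ge8\ln2$. The logarithm of the right side of (2) is at most
$$\ln4+4p\ln(2+y)=\ln 4+\tfrac12\ln F\le\ln F.$$
Thus $\Pi\ge\max\{S,\Lambda/8\}\ge(S+\Lambda)/9$ in all cases.

For the upper bound take $p=46S+32\Lambda$. Since $p\ge8\Lambda$, we have $F^{4/p}\le\sqrt{2+y}$. Using $\ln z\le\sqrt z$,
$$S\sqrt{2+y}\le\sqrt2\,S+\frac{Sy}{\sqrt{2+y}}\le\sqrt2\,S+\Lambda .$$
Hence (7) holds with $B=F$, and $\Pi\le1+p\le47(S+\Lambda)$. ∎

**Remark 3.** If the entire network, including its sources, is a tree, then $B\le S$ and (7) holds with $p=34S$. The logarithmic loss on radial networks therefore requires loops through the sources.

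## V. Meshed Networks

Objective 2 becomes intractable when the followers may form cycles. The tree of Section III acts as a constraint that two buses must share a cluster.

**Theorem 10.** *There is a constant $c_0>0$ such that, for networks with two sources and rational conductances, it is NP-hard to distinguish $\pi^\star\le7$ from $\pi^\star\ge c_0\ln F/\ln\ln F$, where $F$ is large enough for the second bound to exceed $7$.*

*Proof.* We reduce from set splitting. An instance consists of $m\ge1$ subsets of a finite ground set, each of size two or three. It is NP-complete to decide whether the elements can be coloured with two colours so that no subset is monochromatic [14, problem SP4].

Let $n$ be the number of elements plus $m$; we may assume that $n$ is large. Put
$$p=\lceil\ln n/\ln\ln n\rceil,\qquad D=\lceil(2p+2)\ln(1+p)\rceil,\qquad g_1=2p,\qquad g_2=12mg_1 .$$
Build the network as follows.

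- Each element is a follower, joined to both sources with conductance $g_2$.
- For each subset $T$ and each $j\in\{1,2\}$, a follower $y_{T,j}$ is joined to the elements of $T$ with conductance $g_1$.
- For each $(T,j)$, a copy of $\mathcal T(p,D)$ is rooted at source $j$. Each of its leaves has one outlet, of conductance $2^{-D}$, which ends at $y_{T,j}$.

The construction takes polynomial time and has $n\le F\le n^{O(1)}$.

*Suppose that a splitting exists.* Assign each element according to its colour. Assign $y_{T,j}$ and its tree to source $j$. Each element keeps one of its two equal source lines. Each $y=y_{T,j}$ keeps a line to some element $e'$ and loses at most two lines. For a cut line from $y$ to $e$,
$$g_1(x_y-x_e)^2\le3g_1\big((x_y-x_{e'})^2+x_{e'}^2+x_e^2\big).$$

Sum these inequalities. Each kept line of conductance $g_1$ is charged at most six times its own term. Each $x_e^2$ receives a total coefficient of at most $12mg_1=g_2$, and a further $g_2$ from its cut source line. Hence $\mathcal L\preceq7\mathcal L_c$, and $\pi(c)\le7$.

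*Suppose that no splitting exists.* For any clustering there are $T$ and $j$ such that no element of $T$ is assigned to $j$. Put $y=y_{T,j}$. The path from $y$ through an element to a source has resistance at most $1/p$. There are three cases.

- If $c(y)=j$, the only lines that can be kept at $y$ are its outlets, which have total conductance $1$. A unit load at $y$ has clustered margin at most $1$ and network margin at least $p$.
- If a line of the tree belonging to $(T,j)$ is cut, Proposition 3 gives $\pi(c)\ge p$.
- Otherwise this tree belongs to source $j$ and all its outlets are cut. Let $Y^0$ have entry $2^{-D}$ at each of its leaves. Proposition 3.3 gives $\mu(\mathcal L_c,Y^0)\le1/p$, whereas
$$x^TY^0x\le2\sum_{k\text{ leaf}}2^{-D}(x_k-x_y)^2+2x_y^2\le2x^T\mathcal Lx .$$

In every case $\pi(c)\ge p/2=\Omega(\ln F/\ln\ln F)$. ∎

## VI. Examples

We compare the optimal price with that of the closest-source rule in [1, Remark 10]. Electrical distance has two natural meanings, and we give a radial two-source example for each.

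### A. Path Resistance

Let all lines have unit resistance. Join a follower $k$ directly to source $1$, and join it to source $2$ by $F-1\ge1$ separate paths of two lines each.

The rule assigns $k$ to source $1$ and all other followers to source $2$. A load at $k$ shows that this clustering has price at least $(F+1)/2$. By Proposition 6, assigning every follower to source $2$ has price $1+2/(F-1)$.

### B. Effective Resistance

Join follower $a$ to sources $1$ and $2$ with conductances $1$ and $1+\varepsilon$. Join follower $b$ to $a$ with conductance $1$, and to source $1$ with conductance $\varepsilon$.

With the sources held at potentials $0$ and $1$, a bus is closer to source $1$ in effective resistance exactly when its potential is below $\frac12$. Here
$$v_b=\frac1{2+\varepsilon+\varepsilon/(1+\varepsilon)}<\frac12<(1+\varepsilon)v_b=v_a .$$
The rule therefore separates $b$ from $a$. A load at $b$ gives a price of at least $2/(3\varepsilon)$, which is unbounded on four buses. Assigning both followers to source $2$ has price at most $1+\operatorname{tr}(\mathcal L_c^{-1}W_c)=2+\varepsilon$.

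## VII. Conclusion

No load-independent choice of single-source clusters can guarantee a constant fraction of the passivity margin, even with two sources. This is a limit of the clustered certificate, since the undivided network can still be passivated. On radial networks the unavoidable loss grows slowly, its order is given by Corollary 9, and the best clustering can be computed efficiently to any prescribed accuracy. On meshed networks, even approximating the optimal price within a constant factor is NP-hard. Whether that price is at most polylogarithmic in $F$ for all networks with a fixed number of sources remains open.

## Appendix: Proof of Proposition 1

1) Take two equilibria whose follower voltages differ by $x$. Their source voltages agree. By (1) and the steady-state line equations, their follower port currents differ by $(\mathcal L_c-Y)x$. Evaluating the dissipation inequality about one equilibrium at the other gives
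$$x^T(\mathcal L_c-Y)x\ge\nu|x|^2.$$
The differences of port currents fill a neighbourhood of zero. Thus $\mathcal L_c-Y$ is invertible, and the vectors $x$ also fill such a neighbourhood. Hence $\mathcal L_c\succeq Y+\nu I$, and $\mu(\mathcal L_c,Y)>1$.

2) All variables now denote deviations from equilibrium. The voltage following controller of [1] has gains $\alpha,\beta,\tau,\delta>0$. Fix $\beta$ and $\tau$. Let $\bar\beta_k$ be $\beta$ plus the filter resistance, and let $T_k$ be the filter inductance divided by $\bar\beta_k$.

Rescale the states in [1, Proposition 8] as $z=i_\alpha/\delta$ and $\zeta=\xi/\alpha$. With $w=v-z$, the closed loop at follower $k$ is
$$\begin{aligned}C_k\dot v_k&=-\delta w_k+Y_kv_k+i_{\mathrm{int},k}+i_{\mathrm{ex},k},\\ T_k\dot z_k&=w_k+\frac{\alpha(\zeta_k-v_k)}{\bar\beta_k\delta},\qquad\dot\zeta_k=\tau(v_k-\zeta_k).\end{aligned}$$

At the sources put $z_j=0$, so that $w_j=v_j$. By [1, Theorem 5], a sufficiently large damping gain, followed by a sufficiently large proportional gain, gives a voltage setting bus any prescribed passivity index. We may therefore assume storage functions with
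$$\dot H_j\le(i_{\mathrm{int},j}+i_{\mathrm{ex},j})v_j-\delta v_j^2.$$

A kept line obeys $L_l\dot i_l=-i_l/g_l+\Delta_lv$. Put $e_l=i_l-g_l\Delta_lz$, and for $\gamma>0$ define
$$H=\sum_jH_j+\tfrac12\sum_k\big(C_kv_k^2+\delta T_kz_k^2+\alpha\zeta_k^2\big)+\tfrac12\sum_{l\text{ kept}}L_l\big(i_l^2+\gamma e_l^2\big).$$
Let $v_{\mathrm f}$ be the vector of follower voltages. Since $Y\preceq\mathcal L_c/(1+\varepsilon)$, we have $\dot H\le v^Ti_{\mathrm{ex}}+q$, where
$$\begin{aligned}q={}&\frac{v_{\mathrm f}^T\mathcal L_cv_{\mathrm f}}{1+\varepsilon}-\delta|w|^2-\sum_{l\text{ kept}}\frac{i_l^2+\gamma e_l^2}{g_l}+\gamma\sum_{l\text{ kept}}e_l\big(\Delta_lw-L_lg_l\Delta_l\dot z\big)\\&+\alpha\sum_k(\zeta_k-v_k)\Big(\frac{z_k}{\bar\beta_k}-\tau\zeta_k\Big).\end{aligned}$$
After substituting for $\dot z$, this is a quadratic form in $(z,e,w,\zeta)$ that does not depend on $Y$.

For $\alpha=0$ and $w=0$, it equals
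$$-\Big(\frac\gamma{1+\gamma}-\frac1{1+\varepsilon}\Big)z^T\mathcal L_cz-\sum_{l\text{ kept}}\frac{1+\gamma}{g_l}\Big(e_l+\frac{g_l\Delta_lz}{1+\gamma}\Big)^2 .$$
Fix $\gamma>1/\varepsilon$, so that this expression is negative definite in $(z,e)$. For $\alpha=0$, the gain $\delta$ enters $q$ only through $-\delta|w|^2$. A large $\delta$ therefore makes $q$ negative definite in $(z,e,w)$.

The remaining terms are $\alpha$ times a fixed quadratic form whose $\zeta$-block is $-\tau I$. By a Schur complement, $q$ is negative definite in all variables for small $\alpha>0$. Hence $q\le-\nu|v|^2$ for some $\nu>0$. The argument applies to each cluster separately, so every cluster is OS-EIP.

Neither part uses the number of sources in a cluster, which proves the final statement. ∎
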